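# Best-Response Multiagent Learning without a Common Pace

Claude

*Autonomous unpublished manuscript*

## Abstract

*A multiagent learner is usually asked to do two things: learn a best response when the other agents settle down, and reach a Nash equilibrium in self-play. We prove that these requirements are incompatible unless the agents share a bound on how slowly each of them may learn. The result holds in $n$-player, general-sum stochastic games, for algorithms with any memory, randomization and computing power. In almost every game, and for a topologically generic choice of step sizes or epoch lengths, best-response learners that do not know one another's rewards return forever to every profile of a sink equilibrium. They therefore never converge to a mixed equilibrium, even on average. We give a learner that matches this limit, and we characterize the games and the classes of epoch schedules in which both requirements can be met. We also show that convergence to a single best response against all converging opponents is impossible in almost every game that has no dominant strategy.*

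## 1. Introduction

Bowling and Veloso [4] asked for learners that are *rational* and *convergent*. Weinberg and Rosenschein [22] pursued the first property, with an algorithm that learns a best response to opponents whose policies have a limit. Their opponents change strategy in epochs of known length. They suggested, without proof, that equilibrium in self-play may be too much to ask of a best-response learner.

We prove that this is so once the agents' rates of change are unknown. We call an agent's sequence of step sizes, or its schedule of epochs, its *pace*. Each agent knows its own pace, including the whole future of it, but not the paces of the others. Our results are as follows.

1. Rational learners that do not know one another's rewards visit an entire sink of the best-response graph, again and again, for generic paces (Theorem 1).
2. Suitable paces force learners along any fair best-response path from their starting point, even if they know the game and are only approximately rational (Theorem 2).
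3. A model-free rational learner matches both limits. This identifies the strict games in which rational learners can converge under all epoch schedules (Theorem 3 and Corollary 1).
4. Convergence alone needs no common pace (Proposition 1). Convergence together with rationality is possible for a class of epoch schedules exactly when the class has a common eventual bound (Theorem 4).
5. Convergence to one best response against every converging opponent requires a continuous choice of best response (Theorem 5).

### 1.1. Convergence and Its Limits in Multiagent Environments

Several algorithms reach equilibrium when the agents' timing is linked. AWESOME [5] and regret testing [10] use a common schedule of epochs. Decentralized Q-learning [1] does so in weakly acyclic stochastic games, and Yongacoglu, Arslan and Yüksel [23] relax this to epochs of bounded ratio. Sayin and Cetiner [18] allow unequal step sizes in zero-sum games, under a condition on their ratios.

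The best-known impossibility results restrict the form of the algorithm. They concern smooth dynamics without memory [12], higher-order gradient play [20], continuous deterministic dynamics [16, 19], or particular families of no-regret methods [17, 21]. Jaggard et al. [13] study adversarial timing for dynamics with limited recall. We instead assume only a performance guarantee and a pace.

Three earlier ideas enter our proof. Fischer, Lynch and Paterson [8] exploited the fact that a slow process cannot be told from a stopped one, and our Theorem 4 parallels the remedy of partial synchrony [6]. Foster and Young [9] used the fact that an opponent who does not know an agent's payoffs will not make it exactly indifferent. Their theorem concerns exact Bayesian optimizers. Finally, Lemma 3 and Theorem 5 use forms of the locking argument of Blum and Blum [2]. Sink equilibria are due to Goemans, Mirrokni and Vetta [11].

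## 2. Theoretical Framework and Definitions

**Definition 1** A *stochastic game* has $n\ge2$ agents, a finite state set $S$, finite action sets $A_i$ with $|A_i|\ge2$, a transition function, an initial state, a discount factor $\beta\in[0,1)$, and rewards $r^i:S\times A_1\times\dots\times A_n\to[0,1]$.

States and actions are public. We assume irreducibility: for some $d$ and $p>0$, after any history and whatever the agents do, each state is visited within $d$ rounds with probability at least $p$. Everything but the rewards is fixed, and *almost every game* refers to Lebesgue measure on $r=(r^1,\dots,r^n)$.

**Definition 2** A *rule* $x_i\in X_i=\Delta(A_i)^S$ gives an action distribution in each state. It is *pure* if it is deterministic. The distance $|x-y|$ between rules or profiles of rules is the largest total variation distance between corresponding distributions. If $V_i(s,x)$ is agent $i$'s discounted reward from $s$ under the stationary profile $x$, its *gap* is

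$$g_i(x)=\max_s\Big[\max_{y_i}V_i(s,(y_i,x_{-i}))-V_i(s,x)\Big].$$

The rule $x_i$ is a *best response* if $g_i(x)=0$, and $x$ is an *equilibrium* if all gaps vanish.

Equilibria exist [7], and the gaps are continuous and semialgebraic. The best responses to $x_{-i}$ are the rules supported on the maximizing actions of the Bellman equation, so they form a compact convex set. A unique best response is pure, and remains the unique best response under small changes in $x_{-i}$ or in the game.

**Definition 3** A game is *strict* if each agent has a unique best response to each pure profile of the others. For pure $x$, let $b_i(x)$ be $x$ with agent $i$'s rule replaced by that response. A *best-response path* is a sequence $x^k=b_{i_k}(x^{k-1})$. It is *fair* if each agent occurs infinitely often among the $i_k$. A *sink equilibrium* is a minimal nonempty set of pure profiles closed under all the $b_i$.

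A sink equilibrium is strongly connected. It is either a single pure equilibrium or contains no equilibrium.

**Definition 4** A *plan* $f_i$ assigns a rule to every history $h_t=(s_0,a_0,\dots,s_t)$. A *behavior* $\lambda_i$ is a probability distribution over plans. The agents draw plans independently, and in round $t$ agent $i$ acts according to $\pi_t^i=f_i(h_t)$.

Any privately randomized algorithm is a behavior, since its random seed determines a plan. Plans have the product topology and behaviors the weak topology. Both spaces are compact and metrizable.

**Definition 5** A *pace* is a sequence $\alpha=(\alpha_1,\alpha_2,\dots)$ in $[0,1]$. A behavior *keeps* pace $\alpha$ if almost surely $|f_i(h_t)-f_i(h_{t-1})|\le\alpha_t$ along every history. A nonempty $G_\delta$ set $\Omega\subseteq[0,1]^{\mathbb N}$ *can stall* if the finitely supported sequences in its closure are dense in that closure.

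There are two main examples.

- *Epochs.* $\Omega_{\rm ep}$ consists of the 0–1 sequences with infinitely many ones. A one is an opportunity to revise the rule.
- *Step sizes.* $\Omega_{\rm st}$ consists of the nonincreasing sequences with $\alpha_t\le t^{-2/3}$ and $\sum\alpha_t=\infty$. They satisfy the usual Robbins–Monro conditions.

Both can stall, because every truncation of a member is a limit of members. For step sizes, continue the prefix by $\min(c,t^{-2/3})$ and let $c\to0$. A property is *generic* if it holds on a comeager set, that is, on a countable intersection of dense open sets.

**Definition 6** A *learner* on a Borel set $\Omega$ of paces is a Borel map that assigns to each $(r,\alpha)$, with $\alpha\in\Omega$, a behavior keeping pace $\alpha$. It is *uncoupled* if it depends on $r$ only through the agent's own rewards.

**Definition 7** Agent $i$'s learner is *$\epsilon$-rational* if the following holds for all $r$, all $\alpha\in\Omega$ and all $\eta>0$. Whenever the other agents' behaviors keep finitely supported paces,

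$$\frac1M\sum_{t<M}P\big(g_i(\pi_t)>\epsilon+\eta\big)\longrightarrow0 .$$

It is *rational* if this holds with $\epsilon=0$. It is *strongly rational* if, against any behaviors, $g_i(\pi_t)\to0$ almost surely on the event that $\pi_t^{-i}$ converges.

Rationality is a weak demand. It concerns only opponents who stop changing, and it allows occasional experiments forever. Our negative results assume no more than this, while our best-response algorithms are strongly rational.

## 3. Rational Learners Visit a Sink Equilibrium

**Theorem 1** *Let each agent $i$ use an uncoupled rational learner on a set $\Omega_i$ that can stall. Almost every game is strict, and for a generic profile of paces in $\prod_i\Omega_i$ the following holds in it with probability 1. There is a sink equilibrium $C$ such that, for every $x\in C$ and $\delta>0$,*

$$\limsup_{N\to\infty}\frac1N\,\big|\{t<N:|\pi_t-x|<\delta\}\big|=1 .$$

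Thus, if $\pi_t$ or its time average converges, the limit is a pure equilibrium. In a game with no pure equilibrium, neither approaches the set of equilibria.

The intuition is that an agent whose opponents pause for long enough must respond to them. If it then pauses in turn, another agent must respond. The difficulty is that agents foresee their own pauses. An agent could move to an estimated equilibrium just before a pause, or encode the length of the pause in its mixed rule. We exclude all such devices together, by compactifying the family of behaviors that a learner can produce.

### 3.1. Tools from Descriptive Set Theory

Besides the Baire category theorem, we use four standard facts [14].

- **(F1)** A Borel map from a Polish space to a compact metric space has a continuous restriction to some dense $G_\delta$ set (8.38).
- **(F2)** For a Borel subset of a product of two Polish spaces, the first coordinates whose sections are nonmeager form a Borel set (16.1).
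- **(F3)** Call a family of closed subsets $Z(r)$ of a compact metric space *measurable* if $\{r:Z(r)\cap U\ne\emptyset\}$ is Borel for each open $U$. Intersection with a fixed closed set preserves this property. A measurable family has countably many Borel selections whose values are dense in $Z(r)$ whenever it is nonempty (12.13).
- **(F4)** Let $A,B$ be disjoint subsets of a Polish space, with $A$ Borel. If no $F_\sigma$ set contains $A$ and avoids $B$, there is a Cantor set $K\subseteq A\cup B$ in which $K\cap B$ is countable and dense (21.22).

### 3.2. Learners That Stall

Fix $r$, and let $\varphi_i(\alpha)=(\alpha,\lambda_i(r,\alpha))$. By (F1), $\varphi_i$ is continuous on a dense $G_\delta$ set $D_i\subseteq\Omega_i$. Put $\Gamma_i=\varphi_i(D_i)$, let $Z_i$ be its compact closure, and let $Z=\prod_iZ_i$.

At every point of $Z_i$ the behavior keeps the pace, because

$$\int\big(|f(h_t)-f(h_{t-1})|-\alpha_t\big)^+\,d\lambda(f)=0$$

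is a closed condition on $(\alpha,\lambda)$. Call a point *stalled at $N$* if its pace vanishes after $N$. Call $z\in Z$ stalled if all its coordinates are. Play is then eventually constant, at a random profile $\pi_\infty$. Let $P_z$ denote the law of the sequence $(\pi_t)$. An *open event* is an open set of such sequences.

**Lemma 1** *(a) $\varphi_i:D_i\to\Gamma_i$ is a homeomorphism, and $\Gamma_i$ is a dense $G_\delta$ in $Z_i$.*

*(b) Stalled points are dense in $Z_i$.*

*(c) For every open event $E$, the map $z\mapsto P_z(E)$ is lower semicontinuous.*

*(d) An open set $U$ meets $Z_i$ if and only if $\varphi_i^{-1}(U)$ is nonmeager in $\Omega_i$.*

**Proof:** (a) The inverse is the projection onto the pace. Hence $\Gamma_i$ is completely metrizable, and so is a $G_\delta$.

(b) Let $U$ be open and meet $Z_i$. Choose an open $U'$ that meets $Z_i$ and has closure inside $U$. The nonempty set $D_i\cap\varphi_i^{-1}(U')$ equals $D_i\cap O$ for some open set $O$ of paces. Since $\Omega_i$ can stall and $D_i$ is dense in it, some sequence in $D_i\cap O$ converges to a finitely supported pace. A subsequence of its images converges to a stalled point of $U$.

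(c) Given the plans, the expectation of a continuous function of $\pi_0,\dots,\pi_N$ is a finite sum over histories, and is continuous in the plans. Its integral against $\lambda_1\otimes\dots\otimes\lambda_n$ is continuous in $z$. So $P_z$ is weakly continuous, which gives the claim.

(d) If $U$ meets $Z_i$, its preimage contains a nonempty open subset of $D_i$, and is nonmeager. Conversely, a nonmeager preimage must meet $D_i$. ∎

### 3.3. Absence of Ties

The next lemma is the only place where uncoupledness is used.

**Lemma 2** *For uncoupled learners, almost every game is strict and has countable dense sets $\Sigma_i\subseteq Z_i$ of stalled points with the following property. For all $z\in\prod_j\Sigma_j$ and all $i,t$, agent $i$ has a unique best response to $\pi_t^{-i}$, $P_z$-almost surely.*

**Proof:** Fix $y_{-i}$. If the best response is not unique, there are an optimal pure rule $\sigma$, a state $s$ and an action $a\ne\sigma(s)$ such that playing $a$ once and then following $\sigma$ is exactly as good as following $\sigma$. This is a linear equation in $r^i$. It is nontrivial, since the value of $\sigma$ does not involve the rewards $r^i(s,a,\cdot)$. So ties at $y_{-i}$ occur only on finitely many hyperplanes. In particular, almost every game is strict.

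The set $Z_j$ depends only on $r^j$, and it does so measurably by Lemma 1(d) and (F2). For each $N$, apply (F3) to its points stalled at $N$. This gives countably many Borel selections, depending only on $r^j$. Their values form a set $\Sigma_j$, which is dense by Lemma 1(b).

Now fix $i$, one selection for each $j\ne i$, and a history $h$. Draw plans $f_j$ from the selected behaviors. The probability that agent $i$ has a tie at $(f_j(h))_{j\ne i}$ is a Borel function of $r$, which we set to zero where a selection is undefined. The law of this profile does not depend on $r^i$. By the first paragraph and Fubini's theorem, the function vanishes for almost every $r$. There are only countably many choices of agent, selections and history, so the lemma follows. ∎

### 3.4. Forcing a Best Response

A stalled point need not be rational. Nevertheless, we can always find one nearby that has responded before it stalls.

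**Lemma 3** *Let agent $i$ be $\epsilon$-rational and let $\eta>0$. Let $z$ be stalled, $O$ an open neighborhood of $z$, and $E$ an open event with $P_z(E)>q$. There is a nonempty open $U\subseteq Z_i$ such that, for every stalled $u\in U$, the point $z'=(u,z_{-i})$ lies in $O$ and*

$$P_{z'}\big(E\cap\{g_i(\pi_\infty)\le\epsilon+\eta\}\big)>q .$$

**Proof:** Choose $\kappa>0$ with $P_z(E)>q+\kappa$. By Lemma 1(c), the set

$$O_i=\{u:(u,z_{-i})\in O,\ P_{(u,z_{-i})}(E)>q+\kappa\}$$

is open and nonempty, and the sets

$$K_N=\Big\{u:\frac1M\sum_{t<M}P_{(u,z_{-i})}\big(g_i(\pi_t)>\epsilon+\eta\big)\le\kappa\ \text{ for all }M\ge N\Big\}$$

are closed. The opponents are stalled, so rationality implies that the $K_N$ cover $\Gamma_i$. Since $\Gamma_i$ is comeager, some $K_N$ contains a nonempty open set $U\subseteq O_i$. For stalled $u\in U$, letting $M\to\infty$ gives $P_{z'}(g_i(\pi_\infty)>\epsilon+\eta)\le\kappa$. ∎

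In a strict game, the best response is constant near each pure profile. By compactness, for every sufficiently small $\delta$ there is therefore an $\eta_\delta>0$ such that, for all pure $x$ and all $i$,

$$|y_{-i}-x_{-i}|<\delta\ \text{ and }\ g_i(y)\le\eta_\delta\quad\Longrightarrow\quad|y-b_i(x)|<\delta.\tag{1}$$

Let $R_\delta(x,N)$ be the event that $|\pi_N-x|<\delta$ and that $|\pi_t-x|<\delta$ in more than $(1-\delta)N$ rounds $t<N$. This event is open.

**Lemma 4** *Suppose (1) holds and agent $i$ is $\epsilon$-rational with $\epsilon<\eta_\delta$. Let $z$ be stalled at $N$, with open neighborhood $O$. Let $E_1,\dots,E_m$ be open events with $P_z(\bigcup_lE_l)>q$, and let $x^{(1)},\dots,x^{(m)}$ be pure profiles with $|\pi_N-x^{(l)}|<\delta$ on $E_l$. There is a nonempty open $U\subseteq Z_i$ such that, for every stalled $u\in U$, the point $z'=(u,z_{-i})$ lies in $O$ and, for all large $N'$,*

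$$P_{z'}\Big(\bigcup_l\big(E_l\cap R_\delta(b_i(x^{(l)}),N')\big)\Big)>q .$$

**Proof:** Apply Lemma 3 to $\bigcup_lE_l$ with $\eta=\eta_\delta-\epsilon$. Under $z'$ we still have $\pi^{-i}_\infty=\pi^{-i}_N$. On $E_l\cap\{g_i(\pi_\infty)\le\eta_\delta\}$, implication (1) gives $|\pi_\infty-b_i(x^{(l)})|<\delta$. If $z'$ is stalled at $N''$, any $N'>N''/\delta$ will do. ∎

### 3.5. Proof of Theorem 1

Fix a game as in Lemma 2, and a $\delta$ small enough for (1). Let $G_\delta$ be the following open event: for some sink equilibrium $C$, every $x\in C$ satisfies $R_\delta(x,N)$ for some $N>1/\delta$. We claim that the open set

$$\{z\in Z:P_z(G_\delta)>1-\delta\}\tag{2}$$

is dense. Take a nonempty open $O\subseteq Z$ and a point $z\in O\cap\prod_j\Sigma_j$. We change one coordinate of $z$ at a time, staying in $O$.

We first make the agents nearly pure, in the order $1,\dots,n$. Suppose $z$ is stalled at $N$, and $P_z(B)>1-\delta$, where $B$ is the open event that each $\pi_N^j$ with $j<i$ is at distance less than $\delta$ from a pure rule. This is trivially so for $i=1$.

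Let $W_\eta$ be the set of $y_{-i}$ such that every $y_i$ with $g_i(y)\le\eta$ is at distance less than $\delta$ from a pure rule. It is open, since its complement is the projection of a compact set. As $\eta\downarrow0$, it grows to include every $y_{-i}$ with a unique best response. By Lemma 2, for small $\eta$ the open event $E=B\cap\{\pi_N^{-i}\in W_\eta\}$ has probability greater than $1-\delta$.

Apply Lemma 3 and choose $u\in U\cap\Sigma_i$. At the new point, the final rules of agents $1,\dots,i$ are all at distance less than $\delta$ from pure rules, with probability greater than $1-\delta$. After $n$ such steps we have a stalled $z\in O$ with

$$P_z\Big(\bigcup_{x\text{ pure}}R_\delta(x,N)\Big)>1-\delta\quad\text{for all large }N.$$

Next we lead play around a sink. There is one finite list of agents whose successive best responses, from any pure profile, pass through every member of some sink equilibrium. To build it, take the starting profiles in turn. For each, see where the list built so far leads, and append moves that go from there into a sink and tour it.

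Apply Lemma 4 once for each entry of this list, with $q=1-\delta$ and one event for each starting profile. Take each $N'$ larger than $1/\delta$ and than the new stalling time. The result is a point of $O$ that lies in (2), which proves the claim.

By Lemma 1(a), the set (2) pulls back to a dense open subset of $\prod_iD_i$. So for generic paces, $P(G_\delta)>1-\delta$ holds for $\delta=2^{-m}$ and all large $m$. By the Borel–Cantelli lemma, almost surely all but finitely many of these events occur. One sink equilibrium serves for infinitely many $m$, and it has the required property. ∎

### 3.6. Approximate Best Responses and Known Games

Theorem 1 exploits an exact learner's sensitivity to small advantages. For worst-case paces, neither this sensitivity nor ignorance of the game is needed.

**Theorem 2** *Let $x^0,x^1,\dots$ be a fair best-response path in a strict game, and let $\delta>0$. There is an $\epsilon>0$ with the following property. For any $\epsilon$-rational learners on $\Omega_{\rm ep}$ or $\Omega_{\rm st}$, coupled or not, that start at $\pi_0=x^0$, there are paces and times $N_k\to\infty$ with*

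$$P\Big(\bigcap_kR_\delta(x^k,N_k)\Big)\ge1-\delta .$$

**Proof:** We may assume that $\delta$ is small enough for (1). Take $\epsilon=\eta_\delta/2$. Write $\Gamma_i=\bigcap_kH_{i,k}$, with the $H_{i,k}$ decreasing, open and dense in $Z_i$.

The zero pace is in the closure of $D_i$, so by compactness $Z$ has a point $z^0$ at which all paces are zero. There play is constantly $x^0$. Put $N_0=1$, $E^0=R_\delta(x^0,1)$ and $O^0=Z$.

At step $k$, apply Lemma 4 to $z^{k-1}$, $O^{k-1}$, the single event $E^{k-1}$ and the agent $i=i_k$. Choose a stalled $u\in U\cap H_{i,k}$. This gives $z^k\in O^{k-1}$, stalled at some $N_k>N_{k-1}$, such that $E^k=E^{k-1}\cap R_\delta(x^k,N_k)$ has probability greater than $1-\delta$. Choose an open $O^k\ni z^k$ whose closure lies in the open set

$$\{z\in O^{k-1}:P_z(E^k)>1-\delta,\ z_i\in H_{i,k}\}.$$

By compactness, some $z$ lies in every $O^k$. Fairness gives $z_i\in\Gamma_i$ for every $i$, so $z$ comes from actual paces. Finally, $P_z(\bigcap_kE^k)\ge1-\delta$. ∎

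## 4. Learners That Match These Limits

In this section the paces are epoch schedules. We need one estimate about opponent modeling.

**Lemma 5** *Let $I_1,I_2,\dots$ be fixed windows of consecutive rounds with $|I_m|\ge m$. There is a $c>0$ such that, under any behaviors, the following holds almost surely for all large $m$. Each state is visited at least $c|I_m|$ times in $I_m$, and each agent's action frequencies there are within $|I_m|^{-1/3}$ of the average distribution it used at those visits.*

**Proof:** By irreducibility and Azuma's inequality, the first claim fails with probability exponentially small in $|I_m|$. For each $j,s,a$, the martingale sum

$$\sum_{t\in I_m}\mathbf 1\{s_t=s\}\big(\mathbf 1\{a^j_t=a\}-\pi_t^j(s,a)\big)$$

exceeds $|I_m|^{0.6}$ in absolute value with probability at most $2\exp(-|I_m|^{0.2}/2)$. The Borel–Cantelli lemma completes the proof. ∎

### 4.1. PBR-learner Skeleton

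The Patient Best-Response (PBR) learner combines opponent modeling, as in [22], with inertia, as in [1]. It is not given the game. It uses the windows $I_k=[k^2,(k+1)^2)$ and breaks ties in a fixed order.

1. Start with any pure *base rule*, and set $m=0$.
2. In every round, record the reward and update the empirical transition function.
3. At the first revision opportunity in a window $I_k$, $k\ge1$, increase $m$ by one and become *active* with probability $1/m$.
4. If active, replace the base rule by a pure best response, in the estimated game, to the others' action frequencies in $I_{k-1}$.
5. At every revision opportunity $t$, adopt the base rule mixed with weight $t^{-1/(2n)}$ on uniform play.

**Theorem 3** *PBR is strongly rational on $\Omega_{\rm ep}$. In self-play in a strict game, under any epoch schedules, the base profile almost surely follows a fair best-response path from some time on. For almost every game and generic schedules, the set of limit points of $\pi_t$ is almost surely exactly a sink equilibrium.*

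**Proof:** Each agent is active infinitely often because $\sum1/m=\infty$, and its distance from its base rule tends to zero.

Suppose the opponents converge. By Lemma 5 and the conditional Borel–Cantelli lemma, in each state every joint action whose opponent part has positive limiting probability is tried infinitely often. The decision problem solved in step 4 therefore converges to the true limiting one. Its pure optimal rules are eventually optimal in the limit, which gives strong rationality.

In self-play, every joint action eventually has probability at least a constant times $t^{-1/2}$, so the whole estimated game converges. Say that two agents *collide* if they are active in equal or adjacent windows. The $m$-th coin of one and the $m'$-th coin of the other both succeed with probability

$$\frac1{mm'}\le\frac12\Big(\frac1{m^2}+\frac1{m'^2}\Big).$$

Each coin neighbors at most three coins of the other agent. So the expected number of collisions is finite, whatever the schedules.

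Eventually, then, when an agent is active in $I_k$, the other base rules are constant on $I_{k-1}\cup I_k$. By Lemma 5 and strictness, it picks the exact best response to them. This proves the second claim.

Finally, Theorem 1 shows that the limit points contain a sink equilibrium. A best-response path cannot leave one. ∎

**Corollary 1** *In a strict game the following are equivalent.*

*(a) From every pure initial profile, there are rational learners whose play almost surely approaches the equilibrium set under all epoch schedules.*

*(b) Every fair best-response path is eventually constant.*

*When they hold, PBR converges to a pure equilibrium.*

**Proof:** Theorem 3 gives (b)⇒(a) and the last statement. A fair path that is not eventually constant contains no equilibrium. Applying Theorem 2 to it, with $\delta$ small, contradicts (a). ∎

### 4.2. Convergence without Rationality

We now show that the lack of a common pace does not by itself prevent convergence. We use the familiar device of announcing rewards through play.

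Divide time into fixed stages $l=1,2,\dots$. Stage $l$ ends with three windows, each of length $64^{(l+1)^3+1}$. Agent $i$ forms a base-4 number $c_i$ with digits in $\{1,2\}$. For large $l$, the digits in positions $(l^3,(l+1)^3]$ spell out its rewards to within $4^{-l}$.

To *mark* a rule in stage $l$, the agent takes the probability of its first action in the first state, and replaces the digits after position $l^3$ by those of $c_i$. It adjusts the other probabilities in that state to keep their sum at one. This moves the rule by at most $4^{-l^3}$.

At the end of stage $l$, all agents compute the following from the public history.

- The empirical profile $\hat y^l$ of the last window.
- Rewards $\hat r^l$, obtained by reading each agent's digits in the three windows and taking the majority. A default is used if decoding fails.
- A *target* $x^l$, which is a nearest point to $x^{l-1}$ among the profiles with all gaps at most $2^{-l}$ in the game $\hat r^l$.

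**Lemma 6** *Suppose agent $i$ revises at least once, at most once per stage, and marks each rule it adopts. Almost surely its rewards are decoded to within $4^{-l}$ for all large $l$, whatever the others do. If all agents do this, $x^l$ converges to an equilibrium, and $|x^{l+1}-x^l|=O(2^{-\theta l})$ for some $\theta>0$.*

**Proof:** For large $l$, the agent uses a constant marked rule in at least two of the three windows. With $J=(l+1)^3$, Lemma 5 bounds the estimation error by $4^{-J}/4$. The digits after position $J$ contribute between $4^{-J}/3$ and $2\cdot4^{-J}/3$, so the first $J$ digits are read correctly.

If all rewards are decoded, the gaps in $\hat r^l$ differ from the true gaps by $O(4^{-l})$. For large $l$, every true equilibrium is then a candidate for the target, and the true gaps at $x^l$ are at most $2^{1-l}$. The Łojasiewicz inequality [3, Corollary 2.6.7] bounds the distance from any $x$ to the equilibrium set by $c'(\max_ig_i(x))^\theta$, for some $c',\theta>0$. Hence $|x^{l+1}-x^l|=O(2^{-\theta l})$, and the limit has zero gaps. ∎

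**Proposition 1** *There are uncoupled learners that converge almost surely to an equilibrium in every game, under all epoch schedules.*

**Proof:** At its first revision opportunity in stage $l+1$, if it has one, agent $i$ adopts the marked version of $x_i^l$. Apply Lemma 6. ∎

So each of the two requirements can be met alone, and Theorem 1 shows that they conflict.

### 4.3. How Much Common Pace Is Needed

**Definition 8** A class $\mathcal R\subseteq\Omega_{\rm ep}$ is *bounded* if there is a function $F$ such that every $\alpha\in\mathcal R$ has a revision opportunity in $[t,F(t)]$ for all sufficiently large $t$.

The function $F$ may grow arbitrarily fast, and the time from which it applies may depend on $\alpha$.

**Theorem 4** *Let $\mathcal R\subseteq\Omega_{\rm ep}$ be Borel.*

*(a) If $\mathcal R$ is bounded, there are uncoupled, strongly rational learners on $\mathcal R$ that converge almost surely to an equilibrium in every strict game, under all schedules from $\mathcal R$.*

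*(b) Otherwise, for any uncoupled rational learners on $\mathcal R$ and almost every game with no pure equilibrium, there are schedules from $\mathcal R$ under which play almost surely fails to approach the equilibrium set.*

**Proof:** (a) Use the stages of Section 4.2, and let a stage that begins at $t$ include $[t,F(t)]$ before its three windows. Say that agent $j$ *jumps* at stage $l$ if $|\hat y_j^l-\hat y_j^{l-1}|>1/2$. Call stage $l$ a *rendezvous* if at least two different agents have jumped since the previous rendezvous.

At its first opportunity in stage $l+1$, agent $i$ adopts a marked version of

- $x_i^l$, if $|x^l-\hat y^l|\le1/l$ or stage $l$ is a rendezvous;
- a pure best response to $\hat y^l_{-i}$, otherwise.

In all late stages this revision precedes the windows.

Suppose the opponents converge to $y_{-i}$. Then $\hat y^l_{-i}\to y_{-i}$, so they stop jumping and there are only finitely many rendezvous. In the second case the agent's gap tends to zero by continuity. In the first case, $x^l_{-i}$ approaches $y_{-i}$ and $g_i(x^l)\to0$ by Lemma 6, so the same is true. This proves strong rationality.

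In self-play all agents are in the same case. If the first case occurs at a sufficiently late stage $l$, then $|\hat y^{l+1}-x^l|=O(4^{-l})$. Lemma 6 gives $|x^{l+1}-\hat y^{l+1}|\le1/(l+1)$. So the first case persists, and play converges to an equilibrium.

Otherwise the rules are eventually marked pure rules, and there is no further rendezvous. Every change of pure rule is a jump, so all agents but at most one stop changing. By strictness the last one stops too, and the resulting profile is a pure equilibrium.

(b) Let $B$ be the set of finitely supported 0–1 sequences. On a compact subset of $\{0,1\}^{\mathbb N}\setminus B$, the first revision time after $t$ is continuous, and hence bounded. If countably many such sets, with bounds $F_m$, covered $\mathcal R$, then $F(t)=\max_{m\le t}F_m(t)$ would make $\mathcal R$ bounded.

So (F4) gives a Cantor set $K\subseteq\mathcal R\cup B$ in which $K\cap B$ is countable and dense. The set $K\setminus B\subseteq\mathcal R$ is a $G_\delta$ with closure $K$, so it can stall. Apply Theorem 1 to it. ∎

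## 5. Examples

### 5.1. A Pursuit Game

A predator and a prey each choose one of two cells in every round. The predator wants the cells to match, and the prey wants them to differ. These preferences define an open set of games. Each has a unique equilibrium, which is mixed, and a unique sink equilibrium, which contains all four pure profiles.

In almost all of these games, and for generic step sizes, any two uncoupled rational learners circle the four profiles forever. Each profile is also a limit point of the time average of play.

### 5.2. A Coordination Game

Three agents choose bits. Agent 2 is paid for matching agent 1, agent 3 for matching agent 2, and agent 1 for matching agent 3. The equilibria $000$ and $111$ give everyone the highest reward. One of them can be reached from any profile by a single best response, so the game is weakly acyclic.

However,

$$100\to110\to010\to011\to001\to101\to100$$

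is a fair best-response cycle. By Theorem 2, no rational learners starting at $100$ converge under all schedules, even if they know the game and have agreed on an equilibrium. Some timing assumption, such as those in [1, 23], is therefore needed for rational learners in weakly acyclic games.

## 6. Converging Opponents: a Discussion

We return to the opponents of [22], whose policies have a limit. As worded in [4], rationality asks the learner to converge to *a policy* that is a best response to this limit. That is more than asking its gap to vanish. The next result shows that it can almost never be achieved, even with full knowledge of the game and no limit on the learner's pace.

**Theorem 5** *The following are equivalent.*

*(a) Agent $i$ has a behavior such that, for every deterministic sequence of opponent rules $y_t\to y$, its rule converges in probability to a (possibly random) best response to $y$.*

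*(b) Some continuous function assigns to every $y\in X_{-i}$ a best response to $y$.*

*In almost every game, these hold only if one pure rule is a best response to every $y$.*

**Proof:** Given (b), apply the function to the action frequencies of the latest window, and use Lemma 5.

Assume (a). For a finite sequence $p=(y_0,\dots,y_{t-1})$, let $m(p)=E[\pi_t^i]$. Along any sequence converging to $y$, $m$ converges to a best response to $y$, by convexity.

Let $\Phi(y)$ be the set of rules $x$ with the following property. For every $\delta>0$ there are $p$ and $\eta>0$ such that $|m(pq)-x|\le\delta$ for every finite sequence $q$ whose entries are within $\eta$ of $y$. Taking $q=(y,\dots,y)$ shows that $\Phi(y)$ consists of best responses to $y$.

Fix $p$, $y$, $\eta$ and $\delta$. We claim that $p$ has an extension $p'$, by entries within $\eta$ of $y$, and that there is an $\eta'\in(0,\eta]$, such that $|m(p'q)-m(p')|\le\delta$ for all $q$ within $\eta'$ of $y$. If not, we could append blocks within $\eta/2,\eta/3,\dots$ of $y$, each moving $m$ by more than $\delta$. The resulting sequence would converge while $m$ did not.

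Apply this claim repeatedly with $\delta=2^{-k}$. The values of $m$ converge to a point of $\Phi(y)$. Thus, for every $p$ and $\eta$, some point of $\Phi(y)$ is a limit of values $m(pq)$ with $q$ within $\eta$ of $y$. In particular $\Phi(y)$ is nonempty.

Now let $x\in\Phi(y)$ and $\delta>0$, with witnesses $p$ and $\eta$. For $y'$ within $\eta/2$ of $y$, apply the last conclusion to $p$, $y'$ and $\eta/2$. It gives a point of $\Phi(y')$ within $\delta$ of $x$. So $\Phi$ is lower semicontinuous, and so is its closed convex hull. By Michael's theorem [15], a lower semicontinuous correspondence from a metric space to nonempty closed convex subsets of a Euclidean space has a continuous selection. This proves (b).

Finally, by the proof of Lemma 2, in almost every game the best response is unique on a fixed countable dense set. A continuous selection is then pure everywhere. It is constant because $X_{-i}$ is connected. ∎

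Claims that a learner meets this criterion against all converging opponents, including the one in [22], must therefore be read as convergence to the *set* of best responses.

Theorems 1 and 5 have the same cause: a learner cannot know how long to wait. Genericity in Theorem 1 is topological, and does not mean that failure is likely under a given distribution of paces. Any one distribution on epoch schedules is concentrated on a bounded class, where Theorem 4(a) applies. What the theorems establish is that a rational learner can guarantee convergence only by building in some such knowledge of the other agents.

## 7. Conclusions and Future Work

We showed that best-response learning and equilibrium convergence conflict when agents have no common pace, whatever algorithms they use. For generic paces, the smallest sets to which uncoupled rational learners can converge are sink equilibria, and for epoch schedules a model-free learner attains them. We also determined which strict games, and which classes of epoch schedules, remove the conflict.

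Two questions remain. Corollary 1 concerns agents that can change their rule in one step. The corresponding characterization for small step sizes is open, since an agent can then be stalled between two pure rules. It would also be useful to achieve Theorem 4(a) with a practical learner that does not encode its rewards in its play.
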